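\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}

\newcommand{\cost}{\textnormal{\texttt{cost}}}
\newcommand{\MP}{\textnormal{\textsc{MP}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\DeclareMathOperator{\poly}{poly}

\title{Deterministic $k$-Median Clustering by Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{metric $k$-median} problem asks for $k$ centers in a weighted $n$-point metric space such that the weighted sum of distances to the centers is small. Costa and Farokhnejad [ICALP'25] proved that a \textbf{deterministic} algorithm can achieve ratio $O(\log(n/k))$ in the near-optimal time $\tilde O(nk)$. Their algorithm merges solutions of subproblems with a restricted reverse greedy procedure, and then extracts $k$ centers from a bicriteria solution.

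We give a simpler proof, in which \textbf{solutions are never merged}. We split the input into two similar halves, solve both recursively, and return the better answer. The analysis needs only the triangle inequality and averaging. The one imported result is the classical quadratic-time constant-factor approximation, which the earlier proof also imports.

Splitting into more than two parts improves the ratio to $O(1+\log(n/k)/\log\log n)$, still in $\tilde O(nk)$ time. For polylogarithmic $k$, this matches the known deterministic lower bound up to a constant factor.
\end{abstract}

\section{Introduction}

A clustering summarizes a dataset by a few representative points. In \emph{metric $k$-median}, the data form a metric space $(V,d)$ on $n$ points with weights $w:V\to\mathbb R_{\ge0}$. For a given integer $1\le k\le n$, we seek a set $S\subseteq V$ of at most $k$ \emph{centers} minimizing $\sum_{x\in V}w(x)\,d(x,S)$, where $d(x,S)$ is the distance from $x$ to its closest center. Squaring the distances gives the \emph{$k$-means} objective.

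\medskip\noindent\textbf{Randomized Algorithms.}
With randomization, a constant ratio is achievable in $\tilde O(nk)$ time, and $\Omega(nk)$ time is necessary. Both facts are due to Mettu and Plaxton \cite{MP02}.\footnote{As in \cite{CF25}, $\tilde O(\cdot)$ suppresses factors polylogarithmic in $n$ and in the aspect ratio $\Delta$, the largest distance divided by the smallest nonzero one. A ratio of $O(\log(n/k))$ means $O(1+\log(n/k))$.}

\medskip\noindent\textbf{Deterministic Algorithms.}
Without randomization, a constant ratio is known in $\tilde O(n^2)$ time \cite{MP03,JV01}. Guha et al.~\cite{GMMO00} used such an algorithm as a black box to reach time $\tilde O(nk)$. Their reduction loses a constant \emph{factor} at every level of a recursion, which results in ratio $\poly(\log(n/k))$. Costa and Farokhnejad \cite{CF25} made the loss per level \emph{additive} and obtained ratio $O(\log(n/k))$. To do so, they designed an algorithm for a different problem, restricted $k$-median, with a guarantee finer than an approximation ratio. We ask whether this step is needed.

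\begin{framed}
\begin{question}\label{q}
Can ratio $O(\log(n/k))$ in time $\tilde O(nk)$ be obtained directly from an ordinary quadratic-time $k$-median algorithm?
\end{question}
\end{framed}

\subsection{Our Results}

The answer is yes. The reduction gives a short proof of the main theorem of \cite{CF25}, for arbitrary nonnegative weights and every $k$.

\begin{theorem}[{\cite[Theorem 1.1]{CF25}}]\label{thm:main}
Metric $k$-median on $n$ weighted points can be approximated within a factor of $O(\log(n/k))$ deterministically in time $\tilde O(nk)$.
\end{theorem}

The only earlier proof that we know is the one in \cite{CF25}. Both proofs use a binary recursion, the quadratic-time algorithm of \cite{MP03}, and the standard fact that confining centers to the points being clustered loses a factor of at most $2$. Ours dispenses with
\begin{itemize}
\item restricted $k$-median and the general projection lemma;
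\item the reverse greedy algorithm, its analysis, and the data structures that implement it;
\item bicriteria solutions and the sparsification lemma of \cite{GMMO00} used to extract $k$ centers.
\end{itemize}
In their place, we sort a list and deal it into two piles. The price is a larger polylogarithmic factor in the running time.

Dealing into more piles gives a stronger result, which also covers $k$-means. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tradeoff}
Let $2\le\delta\le n$ and $L:=1+\log(n/k)/\log\delta$. In deterministic time $\tilde O(nk\delta)$, one can approximate $k$-median within $O(L)$ and $k$-means within $O(L^2)$.
\end{theorem}

Taking $\delta=\log n$ gives ratio $O(1+\log(n/k)/\log\log n)$ for $k$-median in time $\tilde O(nk)$. A separate result of Costa and Farokhnejad \cite[Theorem 1.2]{CF25}, which we do not reprove, says that deterministic time $\tilde O(nk)$ forces ratio $\Omega(\log n/(\log k+\log\log n))$. Hence the best ratio in this time is $\Theta(\log n/\log\log n)$ whenever $k\le\poly(\log n)$.

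\subsection{Related Work}

Clustering arbitrary blocks of the input, at a total cost within a constant of the optimum, is an idea of Guha et al.~\cite{GMMO00}. A recursion of depth $\log_2(n/k)$ with an additive loss per level is the plan of \cite{CF25}, whose subroutine builds on reverse greedy \cite{CKY06} and restricted clustering \cite{BCGLP24}.

For $k=1$, Wu \cite{Wu14} and Chang \cite{Cha15} gave deterministic $2h$-approximations in time $O(hn^{1+1/h})$ for integers $h\ge2$. Solving parts of the input and keeping the best answer is familiar from such single-center problems (see \cite{Wu14,Nar18}). Our contribution is a way of choosing the parts that makes this work for every $k$.

Repeated halving is a standard tool in discrepancy theory \cite{Mat99}. Kernel thinning \cite{DM21} keeps both halves at each step and then selects among the resulting candidates. Using a rough clustering to guide the choice of a sample is standard in randomized coreset constructions \cite{Che09}. We use no theorem from these works.

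\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the black box, and Section~\ref{sec:overview} explains the idea. Sections~\ref{sec:halving} and~\ref{sec:alg} prove Theorem~\ref{thm:main}. Section~\ref{sec:ext} proves Theorem~\ref{thm:tradeoff}.

\section{Preliminaries}\label{sec:prelim}

Fix $(V,d)$ and $k$. Distance queries and arithmetic operations take unit time. An \emph{instance} is a nonzero function $u:V\to\mathbb R_{\ge0}$; we ignore the trivial input $w=0$. The \emph{points} of $u$ are those of positive weight. We store only these, and write $|u|$ for their number. A \emph{solution} is a nonempty set $S\subseteq V$ with $|S|\le k$, and
\[
\cost(S,u):=\sum_x u(x)\,d(x,S).
\]
Note that the cost is linear in $u$.

\begin{theorem}[Mettu and Plaxton \cite{MP03}]\label{thm:mp}
For an absolute constant $c$, a deterministic algorithm $\MP$ does the following in time $\tilde O(|u|^2)$. Given an instance $u$, it returns a solution consisting of points of $u$ whose cost on $u$ is at most $c$ times that of any other such solution.
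\end{theorem}

Put $\alpha:=2c$. Then, for \emph{every} solution $S^\star\subseteq V$,
\begin{equation}\label{eq:mp}
\cost(\MP(u),u)\le\alpha\cdot\cost(S^\star,u).
\end{equation}
Indeed, replace each $s\in S^\star$ by the point $s'$ of $u$ closest to it. Every point $x$ of $u$ satisfies $d(x,s')\le d(x,s)+d(s,s')\le2d(x,s)$.\footnote{Some form of Theorem~\ref{thm:mp} is unavoidable, because Theorem~\ref{thm:main} implies it. Given $m$ points of diameter $D$, add $m$ very heavy points, each at distance $D$ from all other points, and ask for $k+m$ centers. As $2m/(k+m)\le2$, Theorem~\ref{thm:main} gives a constant ratio in time $\tilde O(m^2)$, and $m$ of its centers must be the new points.}

\section{Technical Overview}\label{sec:overview}

\noindent\textbf{The Barrier.}
If the input is cut in two arbitrarily, one half may miss an entire optimal cluster. A solution for that half can then be useless for the whole. This is why \cite{GMMO00,CF25} have to merge solutions.

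\medskip\noindent\textbf{Idea I: Make the Halves Alike.}
Take any low-cost clustering, and give each half exactly half the weight of each cluster. Every solution then has almost the same cost on the two halves. This clustering may have far more than $k$ clusters, so we can find it quickly by running $\MP$ on small blocks.

\medskip\noindent\textbf{Idea II: Try Both Halves.}
One half may carry most of the cost of the optimal solution, so recursing on it alone could lose a constant factor per level. However, the costs of that solution on the two halves add up to \emph{exactly} its cost on the whole. The better of the two recursive answers therefore incurs only an additive loss.

\section{Halving a Cluster}\label{sec:halving}

By sharing a single point, we can halve both the weight and the number of points.

\begin{lemma}\label{lem:halve}
In time $\tilde O(|u|)$, any instance $u$ can be written as a sum of two instances of equal total weight, each having at most $|u|/2+1$ points.
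\end{lemma}

\begin{proof}
Sort the points as $x_1,x_2,\dots$ from heaviest to lightest, and form the piles $\{x_2,x_4,\dots\}$ and $\{x_3,x_5,\dots\}$. Each member $x_t$ of a pile has its own predecessor $x_{t-1}$, which lies outside that pile and is at least as heavy. So each pile has at most half of the points and at most half of the weight. Divide the weight of $x_1$ between the piles to bring both to exactly half.
\end{proof}

\section{The Deterministic $k$-Median Algorithm}\label{sec:alg}

We prove Theorem~\ref{thm:main} in the following explicit form.

\begin{theorem}\label{thm:explicit}
Let $\ell:=\lceil\log_2(n/k)\rceil$. The call $\Solve(w,\ell)$ defined below returns an $\alpha(\ell+1)$-approximate solution in time $\tilde O(nk)$.
\end{theorem}

\subsection{The Algorithm}

\begin{framed}
\noindent$\Solve(u,j)$: If $j=0$, return $\MP(u)$. Otherwise, run three phases.

\medskip\noindent\textbf{Phase I (Cluster).}
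Divide the points of $u$ arbitrarily into $2^j$ \emph{blocks} whose sizes differ by at most one. Run $\MP$ on each nonempty block, with weights $u$. Let $\sigma(x)$ be a center closest to $x$ among those found for its block. Points with the same value of $\sigma$ form a \emph{cluster}, so there are at most $2^jk$ clusters.

\medskip\noindent\textbf{Phase II (Halve).}
Apply Lemma~\ref{lem:halve} to each cluster. Collect the first halves into $u_1$ and the second halves into $u_2$, so that $u=u_1+u_2$.

\medskip\noindent\textbf{Phase III (Choose).}
Compute $S_i:=\Solve(u_i,j-1)$ for $i=1,2$. Return whichever has the smaller cost on $u$.
\end{framed}

All ties are broken by index. The final answer is the output of one call to $\MP$, so it has at most $k$ centers.

\subsection{Analysis}

\subsubsection*{Approximation Ratio}

\begin{lemma}\label{lem:apx}
For every instance $u$, integer $j\ge0$ and solution $S^\star$,
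\[
\cost(\Solve(u,j),u)\le\alpha(j+1)\cdot\cost(S^\star,u).
\]
\end{lemma}

\begin{proof}
We use induction on $j$. The case $j=0$ is \eqref{eq:mp}. For $j\ge1$, summing \eqref{eq:mp} over the blocks gives
\[
M:=\sum_x u(x)\,d(x,\sigma(x))\le\alpha\cdot\cost(S^\star,u).
\]
Let $S$ be any solution. On each cluster, $d(\sigma(x),S)$ is constant and $u_1-u_2$ sums to zero. Hence
\[
\bigl|\cost(S,u_1)-\cost(S,u_2)\bigr|
=\Bigl|\sum_x\bigl(u_1(x)-u_2(x)\bigr)\bigl(d(x,S)-d(\sigma(x),S)\bigr)\Bigr|\le M,
\]
using $|u_1(x)-u_2(x)|\le u(x)$ and the triangle inequality. Since $u=u_1+u_2$, this yields
\[
\cost(S_i,u)\le2\cost(S_i,u_i)+M\qquad\text{for }i=1,2.
\]
Average these two bounds, and apply the induction hypothesis with the same $S^\star$:
\begin{align*}
\min_i\cost(S_i,u)&\le\cost(S_1,u_1)+\cost(S_2,u_2)+M\\
&\le\alpha j\bigl(\cost(S^\star,u_1)+\cost(S^\star,u_2)\bigr)+M
\;\le\;\alpha(j+1)\cdot\cost(S^\star,u).\qedhere
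\end{align*}
\end{proof}

\subsubsection*{Running Time}

\begin{lemma}\label{lem:time}
$\Solve(w,\ell)$ takes time $\tilde O(nk)$.
\end{lemma}

\begin{proof}
Consider the average block size $|u|/2^j$ of a call $\Solve(u,j)$, viewing $u$ as a single block when $j=0$. In the first call it is at most $k$. Lemma~\ref{lem:halve} gives $|u_i|\le|u|/2+2^jk$, that is,
\[
\frac{|u_i|}{2^{j-1}}\le\frac{|u|}{2^j}+2k.
\]
So every block in every call has at most $b:=(2\ell+1)k=\tilde O(k)$ points.

Apart from its recursive calls, a call spends time $\tilde O(b^2)$ per block: $\tilde O(b^2)$ on $\MP$, $\tilde O(b)$ on halving, and $O(bk)$ on computing $\sigma$ and evaluating $S_1$ and $S_2$. For each $0\le j\le\ell$ there are $2^{\ell-j}$ calls with $2^j$ blocks each. As $2^\ell\le2n/k$, the total time is $(\ell+1)\,2^\ell\cdot\tilde O(b^2)=\tilde O(nk)$.\footnote{The numbers stay short: if the input weights are integers, the weights at depth $t$ are multiples of $2^{-t}$.}
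\end{proof}

Lemma~\ref{lem:time}, together with Lemma~\ref{lem:apx} for $u=w$, $j=\ell$ and an optimal $S^\star$, proves Theorem~\ref{thm:explicit}. This completes the proof of Theorem~\ref{thm:main}.

\section{A Better Tradeoff and $k$-Means}\label{sec:ext}

We now prove Theorem~\ref{thm:tradeoff}. Let $z=1$ for $k$-median and $z=2$ for $k$-means. Write $d_S(x):=d(x,S)$ and $\|f\|_u:=(\sum_xu(x)|f(x)|^z)^{1/z}$, so that the objective is $\|d_S\|_u^z$.

Theorem~\ref{thm:mp} also holds for $k$-means, since \cite{MP03} needs the triangle inequality only up to a constant factor; this version is used in \cite{CF25} as well. The factor-$2$ argument behind \eqref{eq:mp} is pointwise. So in both cases there is a constant $\alpha$ such that
\begin{equation}\label{eq:mpz}
\|d_{\MP(u)}\|_u\le\alpha\|d_{S^\star}\|_u\qquad\text{for all instances $u$ and solutions $S^\star$.}
\end{equation}

\subsection{The Algorithm}

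Set $q:=\max\{2,\lfloor\delta^{1/5}\rfloor\}$ and $\ell:=\lceil\log_q(n/k)\rceil=O(L)$.

\begin{lemma}\label{lem:qsplit}
In time $\tilde O(|u|+q)$, any instance $u$ can be written as a sum of $q$ instances of equal total weight, each having at most $|u|/q+q$ points.
\end{lemma}

\begin{proof}
Sort the points as before, and put each $x_t$ with $t\ge q$ into pile $t\bmod q$. As $x_t$ ranges over one pile, the sets $\{x_{t-q+1},\dots,x_t\}$ are disjoint, and $x_t$ is a lightest member of its set. So each pile has at most a $1/q$ fraction of the points and of the weight. Fill the piles one after another to exactly a $1/q$ fraction of the weight, using the fewer than $q$ remaining points.
\end{proof}

Modify $\Solve(u,j)$ to use $q^j$ blocks and to split each cluster by Lemma~\ref{lem:qsplit}, giving $u=u_1+\dots+u_q$. It returns the best on $u$ of the $q$ solutions $S_i:=\Solve(u_i,j-1)$. The output is again $\Solve(w,\ell)$.

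\subsection{Analysis}

\subsubsection*{Approximation Ratio}

We show by induction on $j$ that $\|d_{\Solve(u,j)}\|_u\le\alpha(2j+1)\|d_{S^\star}\|_u$ for every solution $S^\star$. The case $j=0$ is \eqref{eq:mpz}. For $j\ge1$, let $e(x):=d(x,\sigma(x))$. Summing the $z$-th power of \eqref{eq:mpz} over the blocks gives $\|e\|_u\le\alpha\|d_{S^\star}\|_u$.

The function $g_i(x):=d(\sigma(x),S_i)$ is constant on clusters, so $\|g_i\|_u=q^{1/z}\|g_i\|_{u_i}$. Also $|d_{S_i}-g_i|\le e$ pointwise. Therefore
\[
\|d_{S_i}\|_u\le\|e\|_u+q^{1/z}\|g_i\|_{u_i}\le\|e\|_u+q^{1/z}\|e\|_{u_i}+q^{1/z}\|d_{S_i}\|_{u_i}.
\]
Take the mean $(\frac1q\sum_i(\cdot)^z)^{1/z}$ of both sides. By Minkowski's inequality, the identity $\sum_i\|f\|_{u_i}^z=\|f\|_u^z$, and the induction hypothesis,
\[
\min_i\|d_{S_i}\|_u\le2\|e\|_u+\Bigl(\sum_i\|d_{S_i}\|_{u_i}^z\Bigr)^{1/z}\le\bigl(2\alpha+\alpha(2j-1)\bigr)\|d_{S^\star}\|_u.
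\]
This closes the induction. The approximation ratio is thus at most $(\alpha(2\ell+1))^z=O(L^z)$.

\subsubsection*{Running Time}

Now $|u_i|\le|u|/q+q^{j+1}k$. So the average block size, initially at most $k$, grows by at most $q^2k$ per level, and all blocks have at most $b:=(q^2\ell+1)k$ points. Evaluating the $q$ solutions takes time $O(qkb)=O(b^2)$ per block, and the other steps take $\tilde O(b^2)$ per block. Each of the $\ell+1$ levels has $q^\ell\le qn/k$ blocks. The total time is $\tilde O(nkq^5)=\tilde O(nk\delta)$, which proves Theorem~\ref{thm:tradeoff}.

\begin{thebibliography}{BCGLP24}

\bibitem[BCGLP24]{BCGLP24}
S.~Bhattacharya, M.~Costa, N.~Garg, S.~Lattanzi, and N.~Parotsidis.
Fully dynamic $k$-clustering with fast update time and small recourse.
In \emph{FOCS}, 2024.

\bibitem[CF25]{CF25}
M.~Costa and E.~Farokhnejad.
Deterministic $k$-median clustering in near-optimal time.
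In \emph{ICALP}, LIPIcs 334, article 62, 2025. Theorem numbers refer to arXiv:2504.15115.

\bibitem[Cha15]{Cha15}
C.-L.~Chang.
A deterministic sublinear-time nonadaptive algorithm for metric $1$-median selection.
arXiv:1502.06764, 2015.

\bibitem[Che09]{Che09}
K.~Chen.
On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications.
\emph{SIAM J. Comput.}, 39(3):923--947, 2009.

\bibitem[CKY06]{CKY06}
M.~Chrobak, C.~Kenyon, and N.~E.~Young.
The reverse greedy algorithm for the metric $k$-median problem.
\emph{Inf. Process. Lett.}, 97(2):68--72, 2006.

\bibitem[DM21]{DM21}
R.~Dwivedi and L.~Mackey.
Kernel thinning.
arXiv:2105.05842, 2021.

\bibitem[GMMO00]{GMMO00}
S.~Guha, N.~Mishra, R.~Motwani, and L.~O'Callaghan.
Clustering data streams.
In \emph{FOCS}, pages 359--366, 2000.

\bibitem[JV01]{JV01}
K.~Jain and V.~V.~Vazirani.
Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation.
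\emph{J. ACM}, 48(2):274--296, 2001.

\bibitem[Mat99]{Mat99}
J.~Matou\v{s}ek.
\emph{Geometric Discrepancy: An Illustrated Guide}.
Springer, 1999.

\bibitem[MP02]{MP02}
R.~R.~Mettu and C.~G.~Plaxton.
Optimal time bounds for approximate clustering.
In \emph{UAI}, pages 344--351, 2002.

\bibitem[MP03]{MP03}
R.~R.~Mettu and C.~G.~Plaxton.
The online median problem.
\emph{SIAM J. Comput.}, 32(3):816--832, 2003. Preliminary version in \emph{FOCS}, 2000.

\bibitem[Nar18]{Nar18}
S.~Narayanan.
Deterministic $O(1)$-approximation algorithms to $1$-center clustering with outliers.
In \emph{APPROX/RANDOM}, article 21, 2018.

\bibitem[Wu14]{Wu14}
B.~Y.~Wu.
On approximating metric $1$-median in sublinear time.
\emph{Inf. Process. Lett.}, 114(4):163--166, 2014.

\end{thebibliography}

\end{document}
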